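\documentclass[journal,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{define}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\br}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newcommand{\dist}[2]{\mathbf{dist}\left[ #1; #2 \right]}

\title{In a Compact Subanalytic Workspace, a Dubins Robot Can Move Forever Exactly When It Can Reach One of Finitely Many Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Dubins robot has a constant speed and a minimal turning radius, and must stay in a compact planar set. This workspace is assumed to be subanalytic, which covers polygons with holes and bands of distances from piecewise analytic objects. Passages may be arbitrarily narrow, and no general position is required. We show that the robot can move forever if and only if it can reach, exactly and in finite time, one of finitely many closed loops. The states with this property form a subanalytic set. For a semialgebraic workspace this set is semialgebraic, and membership in it is decidable if the data are algebraic numbers. For any continuous state-dependent cost, reachable loops come arbitrarily close to the best long-run mean. In particular, any distance band around piecewise analytic objects that admits circumnavigation at a positive mean rate admits a periodic one. In contrast, there is an annulus with $C^\infty$ boundary and a state from which the robot can move forever but can reach no loop.
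\end{abstract}

\section{Introduction}
Patrolling, circumnavigation, and loitering are missions without a final time. For a vehicle that can neither stop nor turn sharply \cite{Dubins}, it is already a problem to tell whether such a mission can be continued from a given state. The states from which the constraints can be respected forever form the viability kernel \cite{Aubin}; the others are known in robotics as inevitable collision states \cite{FA}. In practice, safety is certified by exhibiting a maneuver that ends on a closed loop, typically a loiter circle \cite{SHF,AAS}.
\par
Chernov and Matveev \cite{CM} consider tight circumnavigation of a group of piecewise analytic objects. Their objective is to approach and repeatedly trace the best trackable approximation of an equidistant curve. They confine attention to motions accompanied by a free disc whose radius exceeds the turning radius, and show, apart from finitely many exceptional distances, that such motions are bounded by special loops called fences. This prompts the question of what happens without the accompanying disc. A robot that threads singular gaps may have no reserve of control at all, and it is not evident that its motion can be made to repeat.
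\par
Several known results bear on this question. By the Pestov--Ionin theorem \cite{PI}, a Jordan curve with curvature at most one encloses a unit disc. This is a basic tool in convex workspaces \cite{ACMV}, but in the presence of holes the disc may be obstructed. Convex closed tours are studied in \cite{BCDRY}. Among polygons, reachability of one given state from another is decidable \cite{FW}, and feasible paths have finite normal forms \cite{JC,BK}. For obstacles that are no more curved than the turning circle, see \cite{BL}. In optimal control, periodic regimes suffice on an infinite horizon if the state is two-dimensional \cite{AB}. In higher dimensions, they are usually obtained from controllability assumptions, see e.g. \cite{CK}.
\par
These results do not settle the question. The state of the robot is three-dimensional, and the walls destroy controllability precisely along the tightest paths. Compactness shows that a perpetual motion almost returns to an earlier state, but closing the remaining gap may violate the constraints. Even for polygons with holes, we are not aware of an earlier proof that a perpetual motion implies a periodic one, or that safety of a state is decidable.
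\par
The present paper answers the question for all compact subanalytic workspaces. Loops turn out to be a complete safety certificate, and finitely many of them serve all initial states. This yields the structure of the viability kernel and, for semialgebraic data, an exact decision procedure. We also show that the analyticity assumed in \cite{CM} is essential here: it cannot be relaxed to $C^\infty$ smoothness.
\par
Section~\ref{sec.prob} states the problem, and Section~\ref{sec.res} gives the assumption and the main results. Section~\ref{sec.pre} collects geometric tools. The proofs occupy Sections~\ref{sec.key}--\ref{sec.smooth}.
\par
We use the following notations:
\begin{itemize}
\item $\spr{\cdot}{\cdot}$ and $\|\cdot\|$, Euclidean inner product and norm;
\item $S^1$, set of the unit vectors in $\br^2$;
\item $\partial E$, boundary of $E$;
\item $\dist{r}{E}$, distance from the point $r$ to $E$;
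\item ``left (right) arc'', arc of a unit circle that is run counterclockwise (clockwise);
\item ``disc of an arc'', closed disc bounded by its circle.
\end{itemize}

\section{Problem of perpetual motion in a confined workspace}
\label{sec.prob}
We choose the units so that the speed and the minimal turning radius equal $1$. A curve $g(t)$ is {\it admissible} if it is $C^1$, $\|\dot g\|\equiv 1$, and $\dot g$ is $1$-Lipschitz. Its {\it state} at time $t$ is $\hat g(t):=(g(t),\dot g(t))$. A compact {\it workspace} $F\subset\br^2$ is given, and a {\it path} is an admissible curve in $F$. Paths may touch $\partial F$ and intersect themselves. A path is said to be {\it reachable} from a state if some path leads from this state to one of its states.
\begin{define}
A path defined on $[0,\infty)$ is {\em perpetual}, and its initial state is {\em safe}. The set of the safe states is denoted by $V$.
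\end{define}
\begin{define}
A {\em loop} is a periodic path. A {\em lasso} of length $T$ is a path $g$ on $[0,T]$ such that $\hat g(T)=\hat g(s)$ for some $s\in[0,T)$.
\end{define}
\par
So a lasso consists of an approach phase and one period of a loop, and its initial state is safe. We ask the following.
\begin{enumerate}[{\bf a)}]
\item Does every safe state start a lasso?
\item Does $V$ have a finite description, and can safety be decided exactly?
\item Can an aperiodic motion perform better in the long run than all reachable loops?
\end{enumerate}
\par
Circumnavigation fits this setting as follows. As in \cite{CM}, let $D$ be the union of finitely many objects, each of which is a point or is bounded by a Jordan curve composed of finitely many segments of regular analytic curves. To keep the distance to $D$ within given limits $0<d_-\le d_+<\infty$ means to stay in the compact {\it band}
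\begin{equation}
\label{band}
F=\{r: d_-\le \dist{r}{D}\le d_+\}.
\end{equation}
No relation between $d_\pm$ and the turning radius is imposed.

\section{Assumption and main results}
\label{sec.res}
\begin{assumption}
\label{ass}
The compact set $F$ is subanalytic.
\end{assumption}
\par
This holds for compact polygons with holes, for all compact semialgebraic sets, and for the band \eqref{band}. The needed facts about subanalytic sets are recalled in Sec.~\ref{sec.pre}.
\begin{theorem}
\label{th.main}
Under Asm.~\ref{ass}, the following statements hold:
\begin{enumerate}[{\bf i)}]
\item There is $T=T(F)<\infty$ such that every safe state starts a lasso of length at most $T$;
\item There is a finite family of loops such that a state is safe if and only if some of them is reachable from it;
\item The set $V$ is subanalytic, and it is semialgebraic if so is $F$;
\item There is an algorithm that, given a compact semialgebraic set $F$ with real algebraic coefficients and a state with real algebraic coordinates, decides whether this state is safe.
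\end{enumerate}
\end{theorem}
\par
In particular, a compact subanalytic planar set that contains arbitrarily long admissible curves contains a smoothly closed one. The next theorem addresses c).
\begin{theorem}
\label{th.mean}
Let Asm.~\ref{ass} hold, $\gamma$ be a perpetual path, $\varphi:F\times S^1\to\br$ be continuous, and $\mu>0$. Then there is a loop reachable from $\hat\gamma(0)$ on which the mean value of $\varphi$ is at most
$$
\mu+\liminf_{t\to\infty}\frac1t\int_0^t\varphi[\hat\gamma(s)]\,ds .
$$
\end{theorem}
\begin{cor}
\label{cor.circ}
Suppose that a perpetual path lies in the band \eqref{band} and its polar angle $\theta(t)$ about a point $o\in D$ satisfies $\limsup_{t\to\infty}\theta(t)/t>\varpi\ge 0$. Then from its initial state, the robot can reach within the band a loop that lies in the band and winds about $o$ with a mean angular speed exceeding $\varpi$.
\end{cor}
\par
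These results are proven in Sec.~\ref{sec.thm}. They concern a known scene and do not provide a sensor-based controller. The loops may make several laps before closing. We give no estimates for $T(F)$, the number of the loops, or the running time of the algorithm.
\begin{theorem}
\label{th.smooth}
There exist a closed annulus $F$ bounded by two $C^\infty$ Jordan curves and a safe state from which no loop is reachable.
\end{theorem}
\par
The proof of this theorem is given in Sec.~\ref{sec.smooth}.
\par
Thm.~\ref{th.main} and \ref{th.mean} rest on one geometric fact. Roughly speaking, the robot can switch between a given path and any close one in at least one of the two directions. The only possible exceptions are as follows.
\begin{define}
\label{def.slalom}
A path $h:\br\to F$ is a {\em slalom} if it consists of alternately left and right arcs of lengths at most $\pi$, only finitely many of which are distinct, and each arc has the following property: $F$ contains all curves that join the ends of this arc, lie in its disc, and are sufficiently $C^1$-close to it.
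\end{define}
\par
To {\it flatten} an arc of length $\vartheta$ by $\ve\in(0,\vartheta/2)$, we replace it by the curve with the same ends that consists of two unit arcs of length $\vartheta/2-\ve$ linked by a tangent segment parallel to the chord. This curve lies in the disc of the arc, and its end tangents are turned through $\ve$ towards the chord. Adjacent flattened arcs of a slalom have a common tangent. Hence for $\ve\in(0,\ve_0)$ with $\ve_0=\ve_0(h)$ small enough, they form a path $h^\ve$. We count the time on $h^\ve$ from a fixed junction of the arcs.
\par
A path $f$ is said to be {\it $K$-linked to} a path $g$ if some path of length at most $K$ (maybe zero) leads from $\hat f(s)$ to $\hat g(t)$, where $|s|,|t|\le K$.
\begin{prop}
\label{prop.key}
Let Asm.~\ref{ass} hold. For any path $h:\br\to F$ and $\ve_\ast>0$, there are $K,\delta>0$ such that every path $g$ with $\|g-h\|<\delta$ on $[-K,K]$ has one of the following properties:
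\begin{enumerate}[{\bf A)}]
\item $g$ is $K$-linked to $h$;
\item All paths that are close enough to $h$ on $[-K,K]$ are $K$-linked to $g$;
\item $h$ is a slalom, and $g$ is $K$-linked to $h^\ve$ for some $\ve<\min\{\ve_0,\ve_\ast\}$.
\end{enumerate}
\end{prop}
\par
In B), the required closeness depends on $g$. The proof of this proposition is given in Sec.~\ref{sec.key}.

\section{General geometric preliminaries}
\label{sec.pre}
Globally subanalytic sets and functions will be called {\it tame}. Compact subanalytic sets and semialgebraic sets are tame. We use the following standard facts \cite{vdD,vdDM}.
\begin{itemize}
\item A set defined from tame sets by a first-order formula is tame.
\item A tame function of one variable is $C^2$, monotone, and of constant sign on each of finitely many open intervals that cover its domain up to finitely many points.
\item A tame planar set is a finite union of $C^2$ cells of a cylindrical decomposition.
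\item In a tame family of sets, the number of connected components is uniformly bounded.
\end{itemize}
The same facts hold within the semialgebraic class. If the coefficients are algebraic, the decompositions are computable and first-order sentences are decidable \cite{BPR}. We also note that uniform convergence of admissible curves on a compact interval implies their $C^1$ convergence.
\par
The first lemma is a form of the familiar fact that the robot cannot quickly enter its turning discs.
\begin{lemma}
\label{lem.disc}
Let $g$ be an admissible curve, $c\in\br^2$, and $u:=\frac12(\|g-c\|^2-1)$. Then the following statements hold:
\begin{enumerate}[{\bf i)}]
\item If $u(s)=\dot u(s)=0$ and $0<|t-s|<\pi$, then $u(t)\ge0$, with equality only if $u\equiv0$ between $s$ and $t$;
\item If $u(s)=u(t)=0$ and $0<t-s<\pi$, then $u\le0$ on $[s,t]$;
\item $u(t)+u(t+\pi)\ge0$ for all $t$.
\end{enumerate}
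\end{lemma}
\begin{IEEEproof}
For $\rho:=\|g-c\|$, we have $\ddot u=1+\spr{\ddot g}{g-c}\ge1-\rho$ almost everywhere. So
$$
m:=\ddot u+u\ge(\rho-1)^2/2\ge0 .
$$
Claims i) and iii) follow from
\begin{multline*}
u(t)=u(s)\cos(t-s)+\dot u(s)\sin(t-s)\\+\int_s^t\sin(t-\tau)\,m(\tau)\,d\tau .
\end{multline*}
Claim ii) holds since the Dirichlet Green function of $d^2/dt^2+1$ is nonpositive on any interval shorter than $\pi$.
\end{IEEEproof}
\par
A function $y=g(x)$ is {\it admissible} if so is its graph, run from left to right. This means that $g'/\sqrt{1+g'^2}$ is $1$-Lipschitz. Let $L[g,x_0]$ and $R[g,x_0]$ be the functions whose graphs are the left and right arcs tangent to $g$ at $x_0$. Wherever they are defined,
\begin{equation}
\label{funnel}
R[g,x_0]\le g\le L[g,x_0],
\end{equation}
and an equality at $x\ne x_0$ forces this equality between $x_0$ and $x$. If a piece of a path is a graph, so is the corresponding piece of any close path. We denote a path and such a function by the same letter.
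\par
A Lipschitz function on a compact interval is a {\it lower} ({\it upper}) {\it barrier} if at each interior point, it is locally touched from below (above) by an admissible function. Finite maxima of lower barriers are lower barriers, and finite minima of upper barriers are upper barriers. The next lemma is a version of the classical regularity of a taut string in the obstacle problem, cf. \cite{KS}.
\begin{lemma}
\label{lem.string}
Let $A\le B$ be a lower and an upper barrier that agree at both ends of their interval. Then there is an admissible function $\psi$ such that $A\le\psi\le B$.
\end{lemma}
\begin{IEEEproof}
Let $A$ and $B$ be $\Lambda$-Lipschitz, and let $\psi$ have the shortest graph among the $(\Lambda+1)$-Lipschitz functions between them. Then $\psi$ is $\Lambda$-Lipschitz. Indeed, to the right of any point of its graph, the line with slope $\Lambda$ through this point lies above $A$. If $\psi$ exceeded this line, taking their minimum there would shorten the graph. Descents are treated likewise by means of $B$.
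\par
Fix $r\in(0,1)$, and join two close points of the graph by a short concave arc $\zeta$ of radius $r$. Its slopes are less than $\Lambda+1$ in absolute value. We have $A\le\zeta$. For otherwise, at a maximum of $A-\zeta$, an admissible function would touch a translate of $\zeta$ from below, in violation of \eqref{funnel}. So $\min\{\psi,\zeta\}$ is a competitor, and it is strictly shorter unless $\psi\le\zeta$. The same argument applies to the convex arc.
\par
Thus between two of its points at a small distance $d$, the graph lies in the lens formed by the two arcs of radius $r$. It follows that the graph has a tangent everywhere, and the tangents at these points deviate from their chord by at most $\arcsin\frac{d}{2r}$. So its curvature does not exceed $1/r$. It remains to let $r\to1$.
\end{IEEEproof}
\par
In all applications of this lemma, $R[f,x_0]\le A\le B\le L[f,x_0]$ near each end $x_0$ for an appropriate $f$. Then $\psi$ has the same state as $f$ at $x_0$.
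\par
Asm.~\ref{ass} is in force from now until Sec.~\ref{sec.smooth}. Let the graph of an admissible function $h$ over a compact interval $I$ lie in $F$. Denote by $[a(x),b(x)]$ the connected component of $\{y:(x,y)\in F\}$ that contains $h(x)$. We call $a$ and $b$ the {\it walls} of $h$.
\begin{lemma}
\label{lem.wall}
The following statements hold:
\begin{enumerate}[{\bf i)}]
\item The walls are tame, and $a\le g\le b$ for any continuous function $g$ whose graph lies in $F$ and that is close enough to $h$;
\item On a small one-sided punctured neighborhood of any $x_1\in I$, the function $\max\{a,R[h,x_1]\}$ is admissible and is identical to either $a$ or $R[h,x_1]$. The similar claim holds for $\min\{b,L[h,x_1]\}$;
\item There are only finitely many points of $\partial F$ at which two paths cross transversally.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
{\bf i)} Finitely many points split $I$ into open intervals over each of which $F$ is a finite union of disjoint strips $a_i(x)\le y\le b_i(x)$ with tame $C^2$ edges. Over such an interval, a continuous graph in $F$ stays in one strip. This is the strip of $h$ if $g$ is close to $h$ at the midpoint. At the splitting points, the vertical segment between $g$ and $h$ lies in $F$ since $F$ is closed.
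\par
{\bf ii)} By tameness, on a small neighborhood, either $a\le R[h,x_1]$ or $a>R[h,x_1]$. In the latter case, $R[h,x_1]<a\le L[h,x_1]$. Since $a'$ is monotone near $x_1$, the value and slope of $a$ tend to those of $h$ as $x\to x_1$. For the curvature $\varkappa$ of $a$, the signs of $\varkappa\pm1$ are constant near $x_1$. By integration, $\varkappa<-1$ gives $a<R[h,x_1]$, and $\varkappa>1$ gives $a>L[h,x_1]$. Hence $|\varkappa|\le1$. The case of $b$ is symmetric.
\par
{\bf iii)} Near all but finitely many points of $\partial F$, the set $F$ is either a $C^2$ curve or one closed side of such a curve. Any path that goes through such a point is tangent to this curve.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop.key}}
\label{sec.key}
Suppose that the proposition fails for $h$ and $\ve_\ast$. Then there are paths $g_n$ such that $\|g_n-h\|<1/n$ on $[-n,n]$ and A)--C) are false for $g_n$ with $K=n$. So for any fixed $K$ and all large $n$, the following holds:
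\begin{enumerate}[{\bf h1)}]
\item The restrictions of $g_n$ and $h$ to $[-K,K]$ have no common state;
\item It is not true that all paths close enough to $h$ are $K$-linked to $g_n$, and it is not true that $g_n$ is $K$-linked to all such paths.
\end{enumerate}
These two properties are preserved under passing to a subsequence, reflection of the plane, and time reversal. We shall deduce from them that C) holds for large $n$, which is a contradiction. All links built below have lengths bounded independently of $n$. The letter $f$ stands for an arbitrary path close enough to $h$, where the closeness may depend on $n$.
\begin{lemma}
\label{lem.arcs}
Any bounded piece of $h$ consists of finitely many left and right arcs.
\end{lemma}
\begin{IEEEproof}
Near any given time, represent $h$ as a graph with $h(0)=h'(0)=0$, and fix a large $m$. By h1), the zeros of $g_m-h$ are isolated. So after a reflection, if necessary, $a\le g_m<h$ on a short interval $J=(0,\ell)$. We claim that $J$ has no points $x_0<x_1<x_2<x_3$ such that $h$ is not a right arc on $[x_0,x_1]$, not a left arc on $[x_1,x_2]$, and not a right arc on $[x_2,x_3]$.
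\par
Suppose the contrary. By ii) in Lem.~\ref{lem.disc}, the left arc that agrees with $h$ at $x_1$ and $x_2$ lies below $h$, and it differs from $h$. For any small $\sigma>0$, its proper upward shift $\zeta$ therefore satisfies $\zeta>h$ at $x_1,x_2$ and $\zeta\ge h-\sigma$ on $[x_1,x_2]$, with equality at some $x_\ast$. On $[x_0,x_3]$, put
\begin{gather*}
A:=\max\{g_m,R[g_n,x_0],R[f,x_3]\},\\
B:=\begin{cases}
g_n&\text{on }[x_0,x_1],\\
\min\{g_n,\zeta\}&\text{on }[x_1,x_\ast],\\
\min\{f,\zeta\}&\text{on }[x_\ast,x_2],\\
f&\text{on }[x_2,x_3].
\end{cases}
\end{gather*}
By \eqref{funnel}, $R[h,x_0]<h$ on $[x_1,x_3]$ and $R[h,x_3]<h$ on $[x_0,x_2]$. We take $\sigma$ so small that these gaps and $h-g_m$ exceed $2\sigma$. For large $n$, the formulas for $B$ agree near the junctions, so $B$ is an upper barrier, and $a\le A\le B\le b$. Then Lem.~\ref{lem.string} links $g_n$ to $f$, in violation of h2).
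\par
Let $J_0$ be the interval of all $x\in J$ such that $h$ is a right arc neither on $(0,x)$ nor on $(x,\ell)$. By the claim, $h$ is a left arc on $J_0$. It is a right arc on each component of $J\setminus J_0$. Thus $h$ has at most three arcs on $J$. Time reversal and compactness complete the proof.
\end{IEEEproof}
\par
From now on, the {\it arcs of $h$} are the maximal ones; so far, they may be of any length, even infinite. Their junctions are called {\it inflections}. At an inflection, we use the {\it standard frame}, possibly reflected, in which $h=L_0$ for $x\le0$ and $h=R_0$ for $x\ge0$, where
$$
L_0(x):=1-\sqrt{1-x^2},\qquad R_0:=-L_0 .
$$
\begin{lemma}
\label{lem.takeoff}
In the standard frame, let $\ell>0$ be small. Let $g$ be admissible on $[-\ell,\ell]$, with $a\le g\le b$ and $g<L_0$, and let its state at $\ell$ be close enough to that of $h$. Then for any path $f$ close enough to $h$, a path over $[-\ell,\ell]$ leads from the state of $f$ at $-\ell$ to the state of $g$ at $\ell$.
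\end{lemma}
\begin{IEEEproof}
By ii) in Lem.~\ref{lem.wall}, $w:=\min\{b,L_0\}$ is admissible on $(0,\ell]$. Pick $\eta>0$ so small that $g<h$ on $[-\ell,\eta]$ and $g<L[h,\eta]$ on $[\eta,\ell]$. These inequalities persist with $f$ in place of $h$. Also, $f\le w$ on $[\eta,\ell]$, since $f\le b$ and $h<L_0$ there. Put
$$
B_0:=\begin{cases} f&\text{on }[-\ell,\eta],\\ \min\{L[f,\eta],w\}&\text{on }[\eta,\ell].\end{cases}
$$
This is an upper barrier: at $\eta$, it is touched from above by $f$ continued with $L[f,\eta]$. Moreover, $\max\{f,g\}\le B_0\le b$. By \eqref{funnel}, $R[h,-\ell]<L[h,\ell]$ on $[-\ell,\ell]$, and so $R[f,-\ell]<L[g,\ell]$. It remains to apply Lem.~\ref{lem.string} to $A:=\max\{g,R[f,-\ell]\}$ and $B:=\min\{B_0,L[g,\ell]\}$.
\end{IEEEproof}
\par
By h2) and Lem.~\ref{lem.takeoff}, for any small $\ell$ and all large $n$, we have $g_n\ge L_0$ somewhere on $[-\ell,\ell]$. Time reversal shows that also $g_n\le R_0$ somewhere on $[-\ell,\ell]$. Hence $g_n$ meets both circles at points that tend to the inflection.
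\par
Now fix an arc of $h$, run during the time interval with ends $\alpha<\beta$. We count position vectors from its center and put $u_n:=\frac12(\|g_n\|^2-1)$. By the foregoing, $u_n$ has zeros $\alpha_n\to\alpha$ and $\beta_n\to\beta$. We take any such zeros; for an infinite end, we put $\alpha_n:=-\infty$ or $\beta_n:=\infty$.
\begin{lemma}
\label{lem.inside}
We have $\beta-\alpha\le\pi$. For large $n$, $u_n\le0$ on $[\alpha_n,\beta_n]$, and $u_n<0$ on any given compact subset of $(\alpha,\beta)$.
\end{lemma}
\begin{IEEEproof}
Suppose that for some $K$ and infinitely many $n$, the function $u_n$ is positive somewhere on $[\alpha_n,\beta_n]\cap[-K,K]$. By ii) in Lem.~\ref{lem.disc}, it is positive on an open interval of length $\pi$ that contains this time. Along a subsequence, these intervals converge. In the limit, we get a semicircle of the arc, with ends $-q,q$ and midpoint $o$.
\par
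We may assume that the arc is left. Let $C_n$ be the left unit circle tangent to $g_n$ at the point where $g_n$ crosses the ray through $o$. Its center $v_n$ tends to $0$, and $v_n\neq0$ since this point is outside the disc of the arc. After reversing time and reflecting, if necessary, $\spr{v_n}{q}\le0$ along a subsequence. Then $\|v_n-2q\|>2$. In other words, the closed disc of $C_n$ is disjoint from the right unit disc tangent to $h$ at $q$.
\par
Direct the abscissa axis along $q-o$. Then $h$ is a convex graph over an interval $[x_0,x_1]$ that starts slightly before $o$ and ends at $q$. The lower half of $C_n$ is $L[g_n,\xi_n]$, where $\xi_n$ tends to the abscissa of $o$. By ii) in Lem.~\ref{lem.wall}, $w:=\max\{a,R[h,x_1]\}$ is admissible on some $[x_1-\ell,x_1)$. For large $n$, we have $a\le g_n<h$ on $[x_0,x_1-\ell]$. So there is a small $\sigma>0$, independent of $n$, such that $h-\sigma\ge a$ on $[x_0,x_1-\ell]$ and $h-\sigma>w$ at $x_1-\ell$. Put $W:=h-\sigma$ on $[x_0,x_1-\ell]$ and $W:=\max\{h-\sigma,w\}$ afterwards.
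\par
Given a large $n$, pick $\eta<x_1$ so close to $x_1$ that the right disc tangent to $h$ at $\eta$ is still disjoint from the disc of $C_n$. On $[\xi_n,\eta]$, put
\begin{gather*}
A:=\max\{W,R[g_n,\xi_n],R[f,\eta]\},\\ B:=\min\{L[g_n,\xi_n],f\}.
\end{gather*}
The two right arcs fall below $h-\sigma$ within a distance of $O(\sqrt\sigma)$ from their base points, and are omitted from there on. Thus $A$ is a lower barrier, $A\ge a$, and $B\le b$. The inequality $A\le B$ is checked term by term.
\begin{itemize}
\item Each of $h-\sigma$, $a$, and $R[h,x_1]$ is below $f$; for the last one, since $\eta<x_1$. Each is below $L[g_n,\xi_n]$, respectively by $v_n\to0$, by $a\le g_n$, and by disjointness of the discs.
\item $R[g_n,\xi_n]\le g_n\le L[g_n,\xi_n]$, and $g_n<f$ on the part where this right arc is used, since $g_n<h$ there.
\item $R[f,\eta]\le f$, and $R[f,\eta]<L[g_n,\xi_n]$ by disjointness of the discs.
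\end{itemize}
So Lem.~\ref{lem.string} links $g_n$ to $f$, in violation of h2).
\par
Thus $u_n\le0$ on $[\alpha_n,\beta_n]\cap[-K,K]$ for any $K$ and large $n$. A zero of $u_n$ in a fixed compact subset of $(\alpha,\beta)$ would be a tangency with $h$, which is excluded by h1). Finally, $\beta-\alpha\le\pi$ by iii) in Lem.~\ref{lem.disc}.
\end{IEEEproof}
\par
Let the arc go from $p$ to $q$, and let $o$ be its midpoint and $\vartheta\le\pi$ its length. Near this arc, the side of $h$ that faces its center is called {\it inner}. Lem.~\ref{lem.inside} and i) in Lem.~\ref{lem.wall}, applied to one $g_m$, show that $F$ contains a {\it collar}, i.e., all points on the inner side that are close enough to a given compact part of the open arc. An end of the arc is said to be {\it free} if $F$ contains all points on the inner side that are close enough to this end.
\begin{lemma}
\label{lem.free}
No end of the arc is free.
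\end{lemma}
\begin{IEEEproof}
Let $n$ be large. Let $t_o$ and $t_q$ be the times when $g_n$, moving along the arc, crosses the rays through $o$ and $q$. For $t\in[t_o,t_q]$, let $C(t)$ be the unit circle tangent to $g_n$ at time $t$ on the inner side, and let $v=v(t)\approx0$ be its center. By i) in Lem.~\ref{lem.disc}, $g_n(t_o)$ is not in the open disc of $C(t)$, whereas $\|g_n(t_o)\|<1$. So the closed disc of $C(t)$ misses $o$:
\begin{equation}
\label{miss}
2\spr{v}{o}<\|v\|^2,\qquad v\ne0 .
\end{equation}
It follows that
\begin{equation}
\label{either}
\spr{v}{p}\le0\quad\text{or}\quad\spr{v}{q}\le0 .
\end{equation}
This is evident if $\vartheta=\pi$. Otherwise, $p$ and $q$ are linearly independent and $p+q=2\cos(\vartheta/2)\,o$. If both products were positive, we would have $\|v\|\le\mathrm{const}\cdot\spr{v}{o}$, which contradicts \eqref{miss} for small $v$.
\par
Suppose that $p$ is free. We first show that for large $n$, there is no $t\in[t_o,t_q]$ with both of the following properties:
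\begin{enumerate}[{\bf c1)}]
\item $\spr{v(t)}{p}\le0$;
\item The part of $C(t)$ from the ray through $o$ to $g_n(t)$ lies in $F$.
\end{enumerate}
Indeed, c1) gives $\|v-2p\|>2$, so $C(t)$ passes strictly below $L_0$ in the standard frame at $p$. Any point $z$ of the arc between $p$ and $o$ equals $k_1p+k_2o$ with $k_1\ge0$ and $k_2\in[0,1]$. By c1) and \eqref{miss}, $2\spr{v}{z}<\|v\|^2$, i.e., $z$ is outside the disc of $C(t)$. Thus from the abscissa $-\ell$ of that frame up to the ray through $o$, the circle $C(t)$ is on the inner side of $h$. For a fixed small $\ell$, this part of $C(t)$ lies in $F$ thanks to the collar and the freeness of $p$. By Lem.~\ref{lem.takeoff}, any $f$ close enough to $h$ can be led onto $C(t)$. By c2), it can then be led to $\hat g_n(t)$, in violation of h2).
\par
For $t=t_o$, c2) is trivial. So c1) fails, and $\spr{v(t_o)}{q}\le0$ by \eqref{either}. The time-reversed argument then shows that $q$ is not free. We pass to the standard frame at $q$, where our arc is $L_0$ and the inner side is the upper one. By i) in Lem.~\ref{lem.wall}, $g_n(0)>0$ would make $q$ free. So $g_n(0)\le0$, and the closed disc of $C(t_q)$ contains $q$. That of $C(t_o)$ does not, since $\spr{v(t_o)}{q}\le0$. Hence $C(t)$ goes through $q$ for some $t\in[t_o,t_q]$. Then $\spr{v}{q}=\|v\|^2/2>0$, and c1) holds by \eqref{either}. To get a contradiction, it remains to verify c2).
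\par
The concerned part of $C(t)$ is on the inner side of $g_n$. So outside any fixed neighborhood of $q$, it lies in the collar for large $n$. Near $q$, it is the graph $L^\lambda$ of the left arc through the origin with slope $-\lambda$. Here $\lambda>0$ by \eqref{miss}, and $\lambda\to0$ as $n\to\infty$. Since $a\le g_n\le L^\lambda$, only the upper wall matters. For $x<0$, the value $L^\lambda(x)$ grows with $\lambda$. The function
$$
\Theta(x):=\max\{\lambda'\in[0,1/2]:L^{\lambda'}(x)\le b(x)\}
$$
is tame, and it is positive thanks to the collar. So it is monotone on some fixed interval $[-\ell',0)$. Let $x'\le0$ be the abscissa of $g_n(t)$; only the case $x'>-\ell'$ needs attention. We have to show that $\Theta\ge\lambda$ on $[-\ell',x')$.
\par
If $\Theta$ is nondecreasing, then $\Theta\ge\Theta(-\ell')>\lambda$ for large $n$. Let $\Theta$ be nonincreasing. The graph $g_n\le b$ is tangent to $L^\lambda$ at $x'$. This yields $\Theta(x')\ge\lambda$ if $x'<0$, and $\Theta(0-)\ge\lambda$ if $x'=0$. In either case, the required inequality follows.
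\par
Thus $p$ is not free. By time reversal, neither is $q$.
\end{IEEEproof}
\par
{\it Proof of Proposition~\ref{prop.key}:}
By Lem.~\ref{lem.free} and i) in Lem.~\ref{lem.wall}, for large $n$ the path $g_n$ cannot pass strictly on either side of a given inflection. So it goes through this point, and does so transversally to $h$ by h1). The point lies on $\partial F$ since it is not free. By iii) in Lem.~\ref{lem.wall}, all inflections belong to a finite set. As the arcs are no longer than $\pi$, only finitely many of them are distinct.
\par
For a given arc, take for $\alpha_n,\beta_n$ the times when $g_n$ goes through its ends. By Lem.~\ref{lem.inside} and h1), $g_n$ is strictly inside the disc of the arc between these times. By i) in Lem.~\ref{lem.wall}, $F$ contains the region between the arc and one such $g_m$. This region has nonzero angles at both ends, and so $h$ is a slalom. Finally, $g_n$ leaves a given inflection with its tangent turned towards the chord of the next arc through an angle $\ve_n>0$, where $\ve_n\to0$. This is a state of $h^{\ve_n}$. Thus C) holds for large $n$, and this contradiction completes the proof. \hfill\IEEEQED

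\section{Proofs of Theorems~\ref{th.main} and \ref{th.mean}}
\label{sec.thm}
Let $Y$ be the set of all paths $\br\to F$ with locally uniform convergence. This is a compact metrizable space on which time shifts act continuously.
\par
We shall use the following {\it closing procedure}. Let $t_n\to\infty$, and let the shifts $f(\cdot+t_n)$ of a path $f$ be $K$-linked to a fixed shift $f(\cdot+t_\ast)$. For large $n$, the link closes a piece of $f$ into a loop. The mean of $\varphi$ over this loop differs by $o(1)$ from its mean along $f$ over $[0,t_n]$.
\par
{\it Proof of Theorem~\ref{th.mean}:}
Let $M(t)$ be the mean of $\varphi$ along $\gamma$ over $[0,t]$, and let $M(T_n)\to J:=\liminf M(t)$, where $T_n\to\infty$. Define $\eta_n\to0+$ by
$$
\eta_n^2:=|M(T_n)-J|+\sup_{t\ge T_n/2}[J-M(t)]_++1/T_n ,
$$
and put $I_n:=[(1-\eta_n)T_n,T_n]$. The lengths of $I_n$ tend to $\infty$, and for large $n$, the mean of $\varphi$ over $I_n$ is at most $J+\eta_n$. Also, $M(t_n)\to J$ for any $t_n\in I_n$.
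\par
Along a subsequence, the distributions of $\gamma(\cdot+t)$ with $t$ uniform on $I_n$ converge to a shift-invariant probability measure on $Y$. The expectation of $\varphi[\hat h(0)]$ under it is at most $J$. By the Birkhoff ergodic theorem and the Poincar\'e recurrence theorem, its support contains a path $h$ such that the forward time mean of $\varphi$ along $h$ exists and is at most $J$, and $h(\cdot+s_k)\to h$ for some $s_k\to\infty$. Since $h$ is in the support, $g_n:=\gamma(\cdot+t_n)\to h$ for some $t_n\in I_n$, after passing to a subsequence.
\par
If $h$ is a slalom, one of its directed arcs starts at arbitrarily late times $\tau_1<\tau_2<\ldots$. The pieces of $h$ over $[\tau_i,\tau_k]$ are loops, and their means tend to the time mean along $h$ as $k\to\infty$. As there are finitely many distinct arcs, we can choose $\ve_\ast$ so that flattening by $\ve<\ve_\ast$ changes all these means by less than $\mu/2$. If $h$ is not a slalom, $\ve_\ast$ is arbitrary. Now apply Prop.~\ref{prop.key} to $g_m$ with a large $m$.
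\par
{\bf Case 1:} B) holds. Then $g_n$ is $K$-linked to $g_m$ for all large $n$. The closing procedure gives reachable loops whose means tend to $J$.
\par
{\bf Case 2:} $h$ is a slalom, and A) or C) holds. The robot reaches $h$ or $h^\ve$, and then one of the above loops or its flattening, with a mean at most $J+\mu$.
\par
{\bf Case 3:} $h$ is not a slalom, and A) holds. Then the robot reaches $\hat h(K)$. Apply Prop.~\ref{prop.key} to the paths $h(\cdot+s_k)$. Either A) holds for all large $k$, or B) holds for some $k$ with $s_k>2K$. In both cases, the closing procedure applies to $h$. It gives loops reachable from $\hat h(K)$ whose means tend to the time mean along $h$. \hfill\IEEEQED
\par
Cor.~\ref{cor.circ} follows by taking for $-\varphi$ the angular velocity about $o$. It is a continuous function of the state since $o\notin F$.
\par
{\it Proof of i) in Theorem~\ref{th.main}:}
By Thm.~\ref{th.mean}, every safe state starts a lasso. Suppose that there are perpetual paths $\gamma_n$ for which the infimum $\tau_n$ of the lengths of the lassos from $\hat\gamma_n(0)$ tends to $\infty$. Along a subsequence, $g_n:=\gamma_n(\cdot+\tau_n/2)\to h\in Y$. We apply Prop.~\ref{prop.key}.
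\par
If B) holds for some $g_m$, all $g_n$ with large $n$ are $K$-linked to $g_m$, and the motion can be completed by a fixed lasso from $\hat g_m(K)$. Otherwise, A) or C) holds for every large $n$. In the case A), we use a fixed lasso from $\hat h(K)$. In the case C), we follow $h^\ve$ until a directed arc repeats, which takes a bounded time. Hence $\tau_n\le\tau_n/2+\mathrm{const}$, which is impossible. \hfill\IEEEQED
\par
{\it Proof of ii) in Theorem~\ref{th.main}:}
We first show that for a slalom $h$ and small enough $\ve_0$, there is one loop reachable from all states of all $h^\ve$, $\ve\in(0,\ve_0)$. Take a directed arc that occurs in $h$ at arbitrarily late times, and a closed chain $\Gamma$ of arcs of $h$ that contains it. Its flattening $\Gamma^\ve$ is reachable from any state of $h^\ve$. A flattened arc has three pieces of positive length. So after any small change of its end directions, its ends are still joined by a close arc--segment--arc curve. This curve lies in the disc of the arc, and so in $F$ by Defn.~\ref{def.slalom}. Hence $\Gamma^\ve$ and $\Gamma^{\ve'}$ are reachable from each other if $\ve'$ is close to $\ve$. Since $(0,\ve_0)$ is connected, this is true for all $\ve,\ve'$.
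\par
For a finite family $S$ of loops, let $Z(S)\subset Y$ be the set of the loops from which no member of $S$ is reachable. Due to i), it suffices to find $S$ with empty $Z(S)$. Suppose that there is none. Since $Z(S\cup S')=Z(S)\cap Z(S')$ and $Y$ is compact, some $h\in Y$ lies in the closure of every $Z(S)$.
\par
Take $K$ and $\delta$ from Prop.~\ref{prop.key}. Let $S$ consist of a loop reachable from $\hat h(K)$ and, if $h$ is a slalom, of one $\Gamma^\ve$. Pick $g\in Z(S)$ that is $\delta$-close to $h$ on $[-K,K]$. The choice of $S$ rules out A) and C), so B) holds. Then $g$ is reachable from all loops close enough to $h$. This contradicts the fact that $h$ is in the closure of $Z(\{g\})$. \hfill\IEEEQED
\par
The remaining claims need a normal form for paths of bounded length. For polygons, normal forms of this kind go back to \cite{FW,JC}.
\begin{lemma}
\label{lem.normal}
There is a finite family of tame $C^2$ curves with the following property. For any $T$, there is $N$ such that the end states of any path with length in $(0,T]$ are joined by a nontrivial path made of at most $N$ pieces. Each piece is a straight segment, a unit arc shorter than $\pi$, or a part of the closure of one of these curves. For a semialgebraic $F$, the curves are semialgebraic, and they are computable if the coefficients are algebraic.
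\end{lemma}
\begin{IEEEproof}
Consider four frames that differ by rotations through multiples of $\pi/2$. In each, decompose $F$ into strips as in Lem.~\ref{lem.wall}. Refine the decomposition so that for every edge $a$, with curvature $\varkappa$, the signs of $\varkappa$, $\varkappa\pm1$, and $a'\pm2$ are constant. These edges form the required family.
\par
It suffices to treat a path of length at most $1/10$. In one of the frames, its tangent stays within $\pi/4+1/10$ of the abscissa axis. So it is a graph $h$ over an interval $I$, and $h$ and all $R[h,x]$, $L[h,x]$ have slopes in $(-2,2)$ on $I$. The lower wall $a$ of $h$ consists of boundedly many edges. We build $A$ as the maximum of the following functions:
\begin{itemize}
\item $R[h,x]$ for the ends $x$ of $I$ and all splitting points $x\in I$;
\item every edge of $a$ with $\varkappa\ge-1$ and $|a'|\le2$, taken over its own interval;
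\item for any other edge, $R[h,x']$, where $x'$ minimizes $h-a$ over the closure of its interval.
\end{itemize}
Here the edges are extended to the ends of their intervals by continuity. In the last case, $R[h,x']\ge a$ on that interval. If $\varkappa<-1$, this follows by comparing the values, one-sided slopes at $x'$, and curvatures. If $|a'|>2$, then $x'$ is the higher end of the edge, from which $a$ descends faster than $R[h,x']$. Thus $a\le A\le h$, and $A=h$ at the splitting points, so $A$ is a lower barrier. An upper barrier $B$ with $h\le B\le b$ is built likewise. The shortest graph $\psi$ from the proof of Lem.~\ref{lem.string} is a path with the same end states as $h$.
\par
By uniform finiteness, $I$ splits into boundedly many intervals on each of which both $A$ and $B$ are single edges or arcs, and so are convex or concave. Consider one such interval. If $A$ is concave, the set where $\psi=A$ is connected, since $A$ is the shortest graph above itself between any two of its points. If $B$ is convex, the same holds for the set where $\psi=B$. Outside these at most two sets, short chords of $\psi$ lie between $A$ and $B$, so $\psi$ is straight. Hence $\psi$ has at most five pieces on this interval.
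\end{IEEEproof}
\par
{\it Proof of iii) and iv) in Theorem~\ref{th.main}:}
Let $V_N$ be the set of the initial states of the lassos made of at most $N$ pieces from Lem.~\ref{lem.normal}, with the repeated state at an end of a piece. The pieces depend on finitely many real parameters. Matching of their end states, the curvature bound, and inclusion in $F$ are first-order conditions. So $V_N$ is tame, and it is semialgebraic if so is $F$. Clearly, $V_N\subset V$. By i) and Lem.~\ref{lem.normal}, applied separately to the approach phase and to the loop, $V=V_N$ for some $N$. This proves iii).
\par
Given a state $(r_0,e_0)$, let $\Phi_k$ assert that $r_0\in F$ and there are $(r_i,e_i)\in F\times S^1$, $i=1,\ldots,k^2$, such that
$$
\|e_{i}-e_{i-1}\|\le\frac1k,\qquad\Big\|r_{i}-r_{i-1}-\frac{e_{i-1}}k\Big\|\le\frac1{k^2}.
$$
If the state is safe, sampling of a perpetual path with step $1/k$ verifies $\Phi_k$. Conversely, if all $\Phi_k$ hold, a subsequence of the piecewise linear interpolants converges to a perpetual path by the Arzel\`a--Ascoli theorem.
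\par
For $k=1,2,\ldots$, the algorithm decides the sentences $(r_0,e_0)\in V_k$ and $\Phi_k$. It answers ``safe'' once the first is true, and ``unsafe'' once the second is false. By the foregoing, it halts with the correct answer. \hfill\IEEEQED

\section{Proof of Theorem~\ref{th.smooth}}
\label{sec.smooth}
We build a path that converges to a loop extremely fast, and then smooth walls that leave the robot no other option.
\par
{\bf The limit loop.} Let $P$ consist of eight arcs, alternately left of length $\pi/2+\beta$ and right of length $\beta$, where $\beta>0$ is small. This curve closes by its fourfold rotational symmetry, and it is a Jordan curve since it is $C^1$-close to a circle. Number the arcs periodically by $k=0,1,\ldots$. Let $p_k$ be the center of the $k$th arc, $q_k$ its final point, $\tau_k$ the tangent there, and $\nu_k:=(p_k-p_{k+1})/2$.
\par
{\bf The path.} Pick a small $\ve_0>0$, and put $\ve_{k+1}:=e^{-1/\ve_k}$,
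\begin{gather*}
\tilde\nu_k:=\nu_k\cos\ve_k-\tau_k\sin\ve_k,\\
c_k:=p_k+2\sum_{l\ge k}(\tilde\nu_l-\nu_l).
\end{gather*}
Then $c_k-c_{k+1}=2\tilde\nu_k$, so the unit circles centered at $c_k$ and $c_{k+1}$ touch at $\tilde q_k:=c_{k+1}+\tilde\nu_k$. Moreover,
\begin{equation}
\label{asym}
\begin{aligned}
c_k&=p_k-2\ve_k\tau_k+o(\ve_k),\\
\tilde q_k&=q_k-\ve_k\tau_k+o(\ve_k).
\end{aligned}
\end{equation}
Let $\gamma$ follow the $k$th circle from $\tilde q_{k-1}$ to $\tilde q_k$, $k=1,2,\ldots$, close to $P$. This admissible curve converges to $P$. It uses infinitely many distinct circles and so is not eventually periodic.
\par
{\bf The walls.} Fix $j\in\{0,\ldots,7\}$, and use the frame $(\tau_j,\nu_j)$ centered at $q_j$. This is the standard frame for $P$. For $k\equiv j\pmod 8$, let $r_k$ be the upper half of the circle centered at $c_{k+1}$, and let $x_k\sim-\ve_k$ be the abscissa of $\tilde q_k$. We have $\tau_{j+1}=(\cos\vartheta,-\sin\vartheta)$, where $\vartheta\in(0,\pi)$ is the length of the arc $j+1$. So \eqref{asym} gives
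$$
r_k(x)-R_0(x)=2\ve_{k+1}\big[\sin\vartheta+R_0'(x)\cos\vartheta+o(1)\big].
$$
Hence on a fixed neighborhood of $0$ and for large $k$, the function $r_k-r_{k+8}$ is positive, and each of its $C^N$ norms is $O(\ve_{k+1})$.
\par
Take a $C^\infty$ function $\chi:\br\to[0,1]$ that equals $1$ on $(-\infty,-1/2]$ and $0$ on $[-1/4,\infty)$. Put $\omega(x):=e^{-1/x}$ for $x>0$, $\omega(x):=0$ otherwise, and
$$
w:=R_0-\omega+\sum_{k\ge k_0,\;k\equiv j}\chi(x/\ve_k)\,(r_k-r_{k+8}).
$$
Since $\ve_{k+1}=o(\ve_k^N)$ for all $N$, the series converges in every $C^N$. So $w$ is $C^\infty$, $w(0)=w'(0)=0$, and for large $k_0$, it is concave near $0$. By telescoping, $w=r_k$ near $x_k$ and $w\le r_k$ for $x\ge x_k$. For $x\le x_k$, the path $\gamma$ follows a convex arc tangent to $w$ at $x_k$. Thus on all its late passages near $q_j$, we have $\gamma\ge w$, with contact at $\tilde q_k$. Also, $P$ is strictly above $w$ except at $q_j$.
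\par
We have obtained eight smooth curves, four on each side of $P$. Extend their short pieces around the points $q_j$ to two $C^\infty$ Jordan curves that lie on opposite sides of $P$, are $C^1$-close to it, and have no other points in common with it. Let $F$ be the closed annulus between them. It contains a tail of $\gamma$.
\par
{\bf Uniqueness.} If $F$ is thin enough, any perpetual path is everywhere almost parallel to $P$. Indeed, as the width tends to zero, $C^1$ limits of unit-length pieces of paths are pieces of $P$. By continuity, such a path keeps its direction of travel along $P$.
\par
Let a perpetual path have the same state as $\gamma$ at $\tilde q_{k-1}$, where $k$ is large. In a time less than $\pi$, it arrives at the line $x=x_k$ of the frame at $q_k$. Due to the wall $w$, it arrives either at $\tilde q_k$ or slightly above this point. The latter locations are in the open unit disc centered at $c_k$. By i) in Lem.~\ref{lem.disc}, the path arrives at $\tilde q_k$ and follows the $k$th circle up to this point. By induction, the tail of $\gamma$ is the only perpetual path from that state. This tail is not eventually periodic, so no loop is reachable. \hfill\IEEEQED

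\end{document}
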